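\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[comma]{natbib}
\usepackage{algorithm}
\newtheorem{prop}{Proposition}[section]

\begin{document}

\title{A note on drawing maximum entropy samples a few units at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Martingale sampling algorithms which affect few units at each step lead to a consistent Narain-Horvitz-Thompson estimator, but it is not clear which designs they can produce. We show that the maximum entropy design under any linear balancing constraints is exactly the output of a finite martingale algorithm affecting at most $\ell$ units per step, where $\ell$ is the size of the largest indecomposable exchange between two admissible samples. Two units suffice for rejective sampling, and $q+1$ units for $q$ totally unimodular constraints. Under exact balancing, no balanced algorithm of any entropy can use fewer than $\ell$ units for all inclusion probabilities. A sharp variance bound and an exponential inequality follow. We also show that Sampford's design is a pivotal method in which the opponents are chosen at random.
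\end{abstract}

\section{Introduction} \label{sec:1}

A martingale sampling algorithm turns the vector of inclusion probabilities into a sample through a sequence of unbiased random steps. \citet{cha14} introduced the largest number $\mathcal{C}$ of units affected by one step. He proved that the Narain-Horvitz-Thompson estimator is consistent in mean square when $\mathcal{C}$ is bounded, provided that the variable of interest is bounded and that the number of steps is of the order of the population size. This covers the pivotal method \citep{dt98}, where $\mathcal{C}=2$, and the fast cube method on $q$ balancing variables \citep{dt04,ct06}, where $\mathcal{C}\le q+1$. However, $\mathcal{C}$ is attached to an algorithm and not to a design. Every design has a martingale representation \citep[Lemma 1]{cg20}, whose steps usually affect all the undecided units. We ask how small $\mathcal{C}$ can be made when the design is prescribed.

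The natural test case is maximum entropy sampling, which is defined by a formula involving the whole population and is usually regarded as an alternative to the cube method \citep{tw17,ag26}. We prove that it is itself a flight phase of the cube method, with sparse directions and with steps that may stop short of the boundary (Proposition \ref{main}). The representation is exact, and needs no assumption on the inclusion probabilities. Under exact balancing, the value of $\mathcal{C}$ that we obtain is the smallest one which allows balanced samples to be drawn at all for every vector of inclusion probabilities (Proposition \ref{opt}). In this sense, maximum entropy has no cost in terms of $\mathcal{C}$. To our knowledge the representation is new even for rejective sampling \citep{haj64}. It is an existence result, and not a faster sampler. For the design of \citet{sam67}, we give an explicit algorithm with $\mathcal{C}=2$ (Proposition \ref{samp}).

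The closest algorithms are dependent rounding along cycles \citep{gkps06} and swap rounding \citep{cvz10}, which merges samples by random exchanges. These works start from an algorithm and study its output, whereas we start from the output. Three of our tools are borrowed. Functions that are convex along the allowed moves are used by \citet{ho14} for rounding, and by \citet{ped93} to characterize laminates. Pairs of $0/1$ vectors with a common midpoint are a classical device in polyhedral combinatorics \citep{np81,kai04}. The formula in Section \ref{sec:3} is a form of the linearity condition of \citet{ste86}. Variance or spectral gap bounds related to those in Section \ref{sec:5} are known for disjoint strata \citep{aasv21}, for degree constraints in graphs \citep{ccz26} and for uniform binary tables with given margins \citep{fqw26}. They do not provide a martingale representation with bounded $\mathcal{C}$.

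\section{Finite population framework} \label{sec:2}

A sample in $U=\{1,\ldots,N\}$ is identified with its vector of indicators. Let $\mathcal{S}\subset\{0,1\}^N$ be a set of at least two admissible samples. Let $P$ be its convex hull, whose vertices are the elements of $\mathcal{S}$, and let $P^\circ$ be the relative interior of $P$. We fix $\pi\in P^\circ$. Among the designs on $\mathcal{S}$ with inclusion probabilities $\pi$, the entropy is maximal for the only one of the form
\begin{equation} \label{me}
p(s)\propto \exp(\theta^\top s), \qquad s\in\mathcal{S},
\end{equation}
see \citet[Chapter 3]{bro86}. This is Poisson sampling conditioned on $\mathcal{S}$. The random sample is denoted by $I$. When all $\pi_k>0$, the total $t_y$ is estimated by $\hat t_{y\pi}=\check y^\top I$, with $\check y_k=y_k/\pi_k$. We write $\hat t_{y\pi}^{po}$ for this estimator under Poisson sampling with the same $\pi$, so that $V(\hat t_{y\pi}^{po})=\sum_k\pi_k(1-\pi_k)\check y_k^2$.

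A martingale sampling algorithm is a martingale $\pi(0)=\pi,\ldots,\pi(T)=I$ in $[0,1]^N$. We write $\mathcal{C}\le\kappa$ if, almost surely, each increment $\delta(i)=\pi(i+1)-\pi(i)$ has at most $\kappa$ non-zero components.

Let $A$ be a real $q\times N$ matrix. To balance on auxiliary vectors $x_k$, its columns are taken to be $x_k/\pi_k$. We consider the following conditions.
\begin{itemize}
\item[] H1. For some vectors $b^-\le b^+$, we have $\mathcal{S}=\{s\in\{0,1\}^N;\ b^-\le As\le b^+\}$.
\item[] H1b. Condition (H1) holds with $b^-=b^+$, that is, balancing is exact.
\end{itemize}
A non-zero vector $u\in\{-1,0,1\}^N$ is called \emph{elementary} if it cannot be written as $u'+u''$, where $u'$ and $u''$ are non-zero, have disjoint supports, and satisfy $(Au')_j(Au'')_j\ge0$ for all $j$. When $Au=0$, this means that no proper part of $u$ preserves the balance. We put
\[
\ell=\max\{\|s-s'\|_1;\ s,s'\in\mathcal{S},\ s-s' \textrm{ elementary}\}.
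\]

Suppose that $A$ has integer entries and that $u$ is elementary. Then $(u,-Au)$ is not the sum of two non-zero integer vectors of the kernel of $(A\ \mathrm{Id})$ lying in a common orthant. In other words, it belongs to the Graver basis of this matrix. For an integer matrix with $q$ rows and entries bounded by $\Delta\ge1$ in absolute value, the elements of the Graver basis have $L_1$-norm at most $(2q\Delta+1)^q$ \citep{ehk18}. For a totally unimodular matrix they are circuits, and have at most $q+1$ non-zero components \citep[Chapter 3]{onn10}.

Suppose next that $As$ lists the sample sizes in the strata of two crossed stratifications. View the units as the edges of a bipartite multigraph on the strata, oriented according to the sign of $u$. By flow decomposition, an elementary $u$ is a single simple path or cycle. We obtain the following bounds, none of which involves $N$.

\begin{prop} \label{ell}
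Assume that (H1) holds. Then $\ell=2$ if the only constraint is a fixed sample size; $\ell\le 2\min(H_1,H_2)$ for two crossed stratifications with $H_1$ and $H_2$ strata; $\ell\le q+1$ if $A$ is totally unimodular; and $\ell\le(2q\Delta+1)^q$ if $A$ has integer entries bounded by $\Delta$ in absolute value.
\end{prop}

For continuous balancing variables, $\ell$ may be of order $N$.

\section{An exchange formula for maximum entropy designs} \label{sec:3}

If $c$ is the midpoint of two elements of $\mathcal{S}$, possibly equal, let
\[
\mathcal{S}_c=\{s\in\mathcal{S};\ 2c-s\in\mathcal{S}\}.
\]
This set is symmetric about $c$, and the same operation may be applied to it with another midpoint. An \emph{exchange} of $\mathcal{S}$ is a two-element set obtained from $\mathcal{S}$ by zero, one or several such operations. An exchange of $\mathcal{S}_c$ is an exchange of $\mathcal{S}$. If $[s,s']$ is an edge of $P$ with midpoint $c$, then $\mathcal{S}_c=\{s,s'\}$, so that every edge is an exchange.

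Under (H1), $\mathcal{S}$ is the set of $0/1$ vectors $s$ for which each $s_k$ and each $(As)_j$ lies in a given interval. This form is preserved when passing to $\mathcal{S}_c$, and is therefore shared by any exchange $\{s,s'\}$. If $s'-s=u'+u''$ were not elementary, each component of $s+u'$ and of $A(s+u')$ would lie between its values at $s$ and at $s'$. Then $s+u'$ would be a third element of the exchange, which is impossible.

Conversely, assume (H1b) and let $s'-s$ be elementary, with $s,s'\in\mathcal{S}$. No other element of $\mathcal{S}$ agrees with $s$ and $s'$ on all the units where these two agree. Fixing those components defines a face of $P$, which is thus the edge $[s,s']$.

\begin{prop} \label{exch}
Every edge of $P$ is an exchange. Under (H1), $\|s-s'\|_1\le\ell$ for every exchange $\{s,s'\}$. Under (H1b), the exchanges are the edges of $P$, and $\ell$ is the largest $L_1$-length of an edge.
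\end{prop}

For a map $\phi:\mathcal{S}\to\mathbb{R}^N$, let $\Gamma_p(\phi)=E\{\phi(I)^\top(I-\pi)\}$. We show by induction on $\mathrm{Card}(\mathcal{S})$ that every design (\ref{me}) satisfies
\begin{equation} \label{stein}
\Gamma_p(\phi)=\sum_{\{s,s'\}}Q(s,s')\,\{\phi(s)-\phi(s')\}^\top(s-s'),
\end{equation}
where the sum is over the exchanges, and the weights $Q(s,s')=Q(s',s)$ are positive and do not depend on $\phi$. For a set with one element, both sides vanish. For two elements, (\ref{stein}) holds with $Q(s,s')=p(s)p(s')$.

Suppose that $\mathrm{Card}(\mathcal{S})\ge3$. Let $I'$ be an independent copy of $I$, and $M=(I+I')/2$. By (\ref{me}), the product $p(s)p(2c-s)$ is constant on $\mathcal{S}_c$. Given $M=c$, the sample $I$ therefore follows the uniform design $p_c$ on $\mathcal{S}_c$, whose mean is $c$. Since $E\{\phi(I)^\top(I-M)\}=\Gamma_p(\phi)/2$, we get
\begin{equation} \label{rec}
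\Gamma_p(\phi)=2\sum_c \Pr(M=c)\,\Gamma_{p_c}(\phi).
\end{equation}
The induction hypothesis applies to all the terms with $\mathcal{S}_c\ne\mathcal{S}$, and each exchange of $\mathcal{S}$ appears in at least one of them. There is at most one other term, since $\mathcal{S}_c=\mathcal{S}$ forces $c$ to be the barycentre of $\mathcal{S}$. If this term is present, we first take $p$ uniform. The term is then $2\Gamma_p(\phi)/\mathrm{Card}(\mathcal{S})$, with a coefficient smaller than $1$. Moving it to the left-hand side gives (\ref{stein}) for the uniform design. Inserting the result into (\ref{rec}) gives (\ref{stein}) for any $p$.

\begin{prop} \label{formula}
For any set $\mathcal{S}$, the maximum entropy design satisfies (\ref{stein}), with a positive weight on every exchange.
\end{prop}

The choice $\phi(s)=\check y\check y^\top s$ gives $V(\hat t_{y\pi})=\sum Q(s,s')\{\check y^\top(s-s')\}^2$. Under (H1), this extends the Sen-Yates-Grundy formula to balanced sampling, with non-negative terms involving at most $\ell$ units each.

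\section{Maximum entropy sampling by a martingale algorithm} \label{sec:4}

The algorithms that we use are described in Algorithm \ref{algo}. Their increments are multiples of the vectors $s'-s$, where $\{s,s'\}$ is an exchange. We call these vectors the \emph{exchange directions}.

\begin{algorithm}[htb!]
Start from $\pi(0)=z\in P$. For $i=0,\ldots,T-1$:
\begin{enumerate}
\item Choose $u$, equal to $0$ or to an exchange direction, and $\lambda_1,\lambda_2>0$ such that $\pi(i)+\lambda_1u$ and $\pi(i)-\lambda_2u$ belong to $P$. The choice may depend on the past and on auxiliary random draws.
\item Move to $\pi(i)+\lambda_1u$ with probability $\lambda_2/(\lambda_1+\lambda_2)$, and to $\pi(i)-\lambda_2u$ otherwise.
\end{enumerate}
The probability tree is required to be finite, and $\pi(T)$ to belong to $\mathcal{S}$.
\caption{An exchange algorithm} \label{algo}
\end{algorithm}

Let $\mathcal{K}(z)$ be the set of designs produced by exchange algorithms started at $z$. It is convex, since we may choose between two algorithms at random. It is also non-empty. Indeed, take the smallest face of $P$ containing the current point, and move parallel to one of its edges as far as possible in either direction. The dimension of the face decreases, so a vertex is reached in at most $N$ steps. We call this the \emph{completion} of an algorithm. Our aim is to prove that $p\in\mathcal{K}(\pi)$, and we proceed by duality.

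Let $\mathcal{F}$ be the class of functions which are continuous on a convex neighbourhood of $P$, open in the affine hull of $P$, and convex on each segment of this neighbourhood parallel to an exchange direction. If $F\in\mathcal{F}$, $z_0\in P$ and $0<\alpha\le1$, then $z\mapsto F\{\alpha z+(1-\alpha)z_0\}$ belongs to $\mathcal{F}$.

For $F\in\mathcal{F}$ and $\tau\in[0,1]$, write $s_\tau=\pi+\tau(s-\pi)$ and $\psi(\tau)=E\{F(I_\tau)\}$. For an exchange $\{s,s'\}$, let
\[
D_\tau(s,s')=F(s_\tau)+F(s'_\tau)-2F\{(s_\tau+s'_\tau)/2\}\ \ge\ 0 .
\]
Suppose first that $F$ is smooth. By convexity on $[s_\tau,s'_\tau]$,
\[
\tau\{\nabla F(s_\tau)-\nabla F(s'_\tau)\}^\top(s-s')\ge2D_\tau(s,s').
\]
Since $\psi'(\tau)=\Gamma_p(\phi)$ with $\phi(s)=\nabla F(s_\tau)$, formula (\ref{stein}) yields
\begin{equation} \label{gap}
\psi(\tau_2)-\psi(\tau_1)\ge2\int_{\tau_1}^{\tau_2}\sum_{\{s,s'\}}Q(s,s')D_\tau(s,s')\,d\tau,\qquad 0\le\tau_1\le\tau_2\le1.
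\end{equation}
Convolution with a smooth kernel of small support, inside the affine hull of $P$, preserves $\mathcal{F}$ and approximates $F$ uniformly on $P$. Hence (\ref{gap}) holds for every $F\in\mathcal{F}$.

In particular, $\psi$ is non-decreasing. If $\psi(0)=\psi(1)$, then $D_1(s,s')=0$ for every exchange, by continuity in $\tau$, and $F$ is affine on $[s,s']$. Finally, the inequality $\psi(0)\le\psi(1)$ may be applied to the design $p_c$, since the exchanges of $\mathcal{S}_c$ are exchanges of $\mathcal{S}$. This gives $F(M)\le E\{F(I)\mid M\}$.

\begin{prop} \label{jensen}
Let $F\in\mathcal{F}$. Then $E\{F(I_\tau)\}$ is non-decreasing in $\tau$, and
\begin{align}
F(\pi)&\le E\{F(I)\}, \label{j1}\\
E[F\{(I+I')/2\}]&\le E\{F(I)\}. \label{j2}
\end{align}
If (\ref{j1}) is an equality, $F$ is affine on $[s,s']$ for every exchange $\{s,s'\}$.
\end{prop}

To obtain an exact representation, and not only a limiting one, we need a stronger conclusion in the equality case. Suppose that $F(\pi)=E\{F(I)\}$. Let $m\ge4$ be a power of two, let $I^{(1)},\ldots,I^{(m)}$ be independent copies of $I$, and put
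\[
Y=m^{-1}\{2I^{(1)}+I^{(3)}+I^{(4)}+\cdots+I^{(m)}\}.
\]
By (\ref{j2}), applied conditionally on the other copies, $E\{F(Y)\}$ does not decrease when $I^{(3)}+I^{(4)}$ is replaced with $2I^{(3)}$. Doing so for all the remaining pairs gives the mean of $m/2$ copies, and repeating the operation gives $E\{F(Y)\}\le E\{F(I)\}$. By (\ref{j1}), $E\{F(Y)\}$ does not increase when $I^{(1)}$, and then each of the other copies, is replaced with $\pi$. This gives $E\{F(Y)\}\ge F(\pi)$.

All these inequalities are therefore equalities. In particular, the replacement of $I^{(1)}$ with $\pi$ is an equality for every value of the other copies, since each value has positive probability. By Proposition \ref{jensen}, $F$ is affine on the segment $m^{-1}(r+2[s,s'])$, for every exchange $\{s,s'\}$ and every sum $r$ of $m-2$ elements of $\mathcal{S}$.

Now let $2\le k\le m$, and let $r'$ be a sum of $m-k$ elements of $\mathcal{S}$. Take $r=r'+js+(k-2-j)s'$ for $j=0,\ldots,k-2$. Two consecutive segments overlap on half of their length, so $F$ is affine on their union $m^{-1}(r'+k[s,s'])$. Letting $m\to\infty$ and using continuity, $F$ is affine on $\alpha[s,s']+(1-\alpha)z$ for all $0<\alpha<1$ and $z\in P$. Each point of $P^\circ$ is the midpoint of such a segment, with $\alpha$ small. Thus $F$ is affine along $s'-s$ in $P^\circ$, and by continuity in $P$.

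\begin{prop} \label{rigid}
If $F\in\mathcal{F}$ and $F(\pi)=E\{F(I)\}$, then $F$ is affine on every segment of $P$ parallel to an exchange direction.
\end{prop}

We now fix a function $h:\mathcal{S}\to[-1,1]$, and define
\[
f(z)=\inf_{\nu\in\mathcal{K}(z)}E_\nu(h),\qquad z\in P.
\]
This function has the following three properties.

(a) It is convex on each segment of $P$ parallel to an exchange direction. Indeed, one step along the segment may be followed by nearly optimal algorithms started at its two ends.

(b) For $s\in\mathcal{S}$ and $z\in P$, we have $|f(z)-h(s)|\le2\|z-s\|_1$. Indeed, a random sample $J$ with mean $z$ satisfies
\begin{equation} \label{fin}
\Pr(J\ne s)\le E\|J-s\|_1=\|z-s\|_1 .
\end{equation}

(c) It is continuous on $P^\circ$. To see this, let $z=(1-\epsilon)z'+\epsilon z''$ with $z',z''\in P$. If $\pi(i)$ is an exchange algorithm started at $z'$, with output $J$, then $(1-\epsilon)\pi(i)+\epsilon z''$ starts at $z$ and makes admissible steps. By (\ref{fin}), its completion returns $J$ with probability at least $1-N\epsilon$. Hence $f(z)\le f(z')+2N\epsilon$. For $z$ and $z'$ near a given point of $P^\circ$, we can take $\epsilon=O(\|z-z'\|_1)$, and their roles can be reversed.

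By (a) and (c), the function $f_\tau(z)=f\{\pi+\tau(z-\pi)\}$ belongs to $\mathcal{F}$ for $0<\tau<1$. By Proposition \ref{jensen}, $E_p(f_\tau)$ is at least $f(\pi)$ and is non-decreasing in $\tau$. By (b), it tends to $E_p(h)$ as $\tau\to1$. Therefore $f(\pi)\le E_p(h)$.

Suppose that $f(\pi)=E_p(h)$. Then $E_p(f_\tau)=f_\tau(\pi)$ for every $0<\tau<1$, and Proposition \ref{rigid} shows that $f_\tau$ is affine along the exchange directions. For any exchange algorithm started at $\pi$, the sequence $f_\tau\{\pi(i)\}$ is then a martingale, so that $E_\nu(f_\tau)=f(\pi)$ for all $\nu\in\mathcal{K}(\pi)$. Letting $\tau\to1$, we obtain $E_\nu(h)=E_p(h)$. We have proved, for every $h$, that
\begin{equation} \label{alt}
E_\nu(h)\ge E_p(h)\ \ \forall\nu\in\mathcal{K}(\pi)\quad\Longrightarrow\quad E_\nu(h)=E_p(h)\ \ \forall\nu\in\mathcal{K}(\pi).
\end{equation}

In finite dimension, two non-empty convex sets with disjoint relative interiors are separated by a hyperplane which does not contain both of them, whether or not the sets are closed \citep[Theorem 11.3]{roc70}. If $p$ did not belong to $\mathcal{K}(\pi)$, separating $\{p\}$ from $\mathcal{K}(\pi)$ in $\mathbb{R}^{\mathcal{S}}$ would give a function $h$ contradicting (\ref{alt}). Together with Proposition \ref{exch}, this proves our main result.

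\begin{prop} \label{main}
For any set $\mathcal{S}$ and any $\pi\in P^\circ$, the maximum entropy design is exactly the output of an exchange algorithm started at $\pi$. Under (H1), it is thus produced by a martingale sampling algorithm with a finite probability tree, with $\mathcal{C}\le\ell$, and such that every $\pi(i)$ satisfies the balancing constraints.
\end{prop}

In particular, rejective sampling is obtained by transferring probability between two units at a time. The maximum entropy design for two crossed stratifications is obtained with at most $2\min(H_1,H_2)$ units at a time, whether the stratum sample sizes are fixed or only confined to intervals. If $\pi$ lies on the boundary of $P$, the result applies to the samples in the smallest face containing $\pi$, whose exchanges are exchanges of $\mathcal{S}$.

The separation argument gives no bound on $T$. A polynomial bound is available if a small error on the design is accepted. From here on $\|\cdot\|$ is the Euclidean norm. Let $\rho>0$ be such that $P$ contains the ball with centre $\pi$ and radius $\rho$ in its affine hull. Put $R(s,s')=Q(s,s')/p(s)$, with $R(s,s')=0$ if $\{s,s'\}$ is not an exchange. Taking $\phi$ supported on one sample in (\ref{stein}) gives $\sum_{s'}R(s,s')(s'-s)=\pi-s$. For fixed $s$ and $k$, the non-zero differences $s'_k-s_k$ have the same sign, so $\sum_{s'}R(s,s')\|s'-s\|_1=\|\pi-s\|_1\le N$.

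Let $\gamma,\eta\in\,]0,1[$, let $L$ be a positive integer, and draw $J_0$ from $p$. For $0\le i<L$, take $u_i=s'-J_i$ with probability $R(J_i,s')/N$, and $u_i=0$ with the remaining probability. Then draw an independent Bernoulli variable $\xi_i$ with mean $\gamma$, and set $J_{i+1}=J_i+\xi_iu_i$. As $Q$ is symmetric, every $J_i$ has distribution $p$. Given the past, $u_i$ has mean $\bar u_i=(\pi-J_i)/N$, and $\|u_i\|^2$ has mean at most $1$. With $\tau_i=(1-\eta)(1-\gamma/N)^{L-i}$, define
\[
\pi(0)=\pi,\qquad \pi(i+1)=\pi(i)+\tau_{i+1}(\xi_i-\gamma)u_i .
\]
By induction on $i$,
\[
\pi(i)=\pi+\tau_i(J_i-\pi)-W_i,\qquad W_i=\tau_0(J_0-\pi)+\gamma\sum_{j<i}\tau_{j+1}(u_j-\bar u_j).
\]
The sequence $W_i$ is a martingale, and $E\|W_L\|^2\le N(\tau_0^2+\gamma)$ because $\sum_j\tau_j^2\le N/\gamma$. If $\|W_i\|\le\eta\rho$, then $\pi(i)=\tau_iJ_i+(1-\tau_i)z$ for some $z\in P$.

Note that $W_{i+1}$ is known before $\xi_i$ is drawn. We pass to the completion as soon as $\|W_{i+1}\|>\eta\rho$, without making step $i$, or else after $L$ steps. This is an exchange algorithm. By Doob's inequality and (\ref{fin}), its output differs from $J_L$ with probability at most $N(\tau_0^2+\gamma)/(\eta\rho)^2+N\eta$. This is at most $\epsilon$ for $\eta=\epsilon/(2N)$, $\gamma=\epsilon^3\rho^2/(16N^3)$ and $L=\lceil N\gamma^{-1}\log\gamma^{-1}\rceil$, since then $\tau_0\le\gamma$.

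\begin{prop} \label{approx}
Let $0<\epsilon<1$ and $\gamma=\epsilon^3\rho^2/(16N^3)$. Some exchange algorithm with $T\le N+\lceil N\gamma^{-1}\log\gamma^{-1}\rceil$ has inclusion probabilities exactly equal to $\pi$, and a design within total variation distance $\epsilon$ of $p$.
\end{prop}

This bounds the number of steps only. We make no claim about the cost of computing them.

\section{Consistency and optimality} \label{sec:5}

For any martingale sampling algorithm with $\mathcal{C}\le\kappa$, the orthogonality of the increments and the Cauchy-Schwarz inequality give
\begin{equation} \label{cs}
V(\hat t_{y\pi})=\sum_iE\{\check y^\top\delta(i)\}^2\le\kappa\sum_k\check y_k^2\sum_iE\{\delta_k(i)^2\}=\kappa\,V(\hat t_{y\pi}^{po}).
\end{equation}
Unlike Proposition 4.1 in \citet{cha14}, this bound does not involve $T$ or $\max_k|y_k|$. It can therefore be used with the algorithm of Proposition \ref{main}.

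For this algorithm, consider also $\Psi(z)=\prod_k\{1-z_k+z_k\exp(\ell\check y_k)\}^{1/\ell}$. Along an exchange direction, $\Psi$ is proportional to the geometric mean of $\ell$ positive affine functions, some of which may be constant, and is thus concave. Hence $E\{\Psi(I)\}\le\Psi(\pi)$, an inequality of the type studied by \citet{fin92}. The following conditions are used for consistency, with $n=\sum_k\pi_k$.
\begin{itemize}
\item[] H2. There is a constant $C_0>0$ such that $\min_k\pi_k\ge C_0\,n/N$.
\item[] H3. There is a constant $C_1$ such that $N^{-1}\sum_ky_k^2\le C_1$.
\end{itemize}

\begin{prop} \label{cons}
Assume that (H1) holds. Under the maximum entropy design, for any variable $y$,
\begin{align*}
V(\hat t_{y\pi})&\le\ell\,V(\hat t_{y\pi}^{po}),\\
E\exp(\hat t_{y\pi}-t_y)&\le\big[E\exp\{\ell(\hat t_{y\pi}^{po}-t_y)\}\big]^{1/\ell}.
\end{align*}
If (H2) and (H3) also hold, then $E\{N^{-1}(\hat t_{y\pi}-t_y)\}^2\le\ell C_1/(C_0n)$.
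\end{prop}

Mean square consistency at the usual rate follows in all the cases of Proposition \ref{ell} with $q$ and $\Delta$ bounded. Since $y$ may be rescaled, every Chernoff bound for Poisson sampling remains valid with its exponent divided by $\ell$. Under (H1b), $\check y$ may be replaced on the right-hand sides with any residual $\check y-A^\top\beta$. The variance is then at most $\ell$ times the residual Poisson variance on which the approximations of \citet{dt05} are based, for every population size.

It remains to see whether $\ell$ can be reduced. Assume (H1b), keep $A$ and $b^\pm$ fixed, and let $\pi$ vary. By Proposition \ref{exch}, $P$ has an edge $[s,s']$ with $\|s-s'\|_1=\ell$. Let $\pi\in P^\circ$ tend to its midpoint, and choose for each $\pi$ any design on $\mathcal{S}$ with these inclusion probabilities. The only design on $\mathcal{S}$ whose mean is the midpoint is the uniform design on $\{s,s'\}$. By compactness, the chosen designs converge to it. For $\check y=s'-s$, we obtain
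\[
V(\hat t_{y\pi})\to\ell^2/4\qquad\textrm{and}\qquad V(\hat t_{y\pi}^{po})\to\ell/4 .
\]
This shows that (iv) implies (i) below. The implications from (i) to (ii), from (ii) to (iii) and from (iii) to (iv) follow from Proposition \ref{main} and from (\ref{cs}).

\begin{prop} \label{opt}
Assume that (H1b) holds, and let $\kappa$ be a positive integer. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\kappa\ge\ell$.
\item[(ii)] For every $\pi\in P^\circ$, the maximum entropy design is produced by a martingale sampling algorithm with $\mathcal{C}\le\kappa$.
\item[(iii)] For every $\pi\in P^\circ$, some design on $\mathcal{S}$ with inclusion probabilities $\pi$ is produced by a martingale sampling algorithm with $\mathcal{C}\le\kappa$.
\item[(iv)] For every $\pi\in P^\circ$, some design on $\mathcal{S}$ with inclusion probabilities $\pi$ satisfies $V(\hat t_{y\pi})\le\kappa V(\hat t_{y\pi}^{po})$ for all $y$.
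\end{itemize}
\end{prop}

The constant $\ell$ is thus optimal both in Proposition \ref{main} and in the variance bound. This optimality is in the worst case over $\pi$. We do not determine the smallest $\mathcal{C}$ for each particular $\pi$.

\section{A pivotal algorithm for Sampford's design} \label{sec:6}

Let $z\in[0,1]^N$ have integer sum $n$, and call a unit $k$ undecided if $0<z_k<1$. For a sample $s$ of size $n$, put
\[
B_z(s)=\prod_kz_k^{s_k}(1-z_k)^{1-s_k},\qquad d_z(s)=\sum_ks_k(1-z_k)=\tfrac12\|s-z\|_1 .
\]
Let $G_z(s)=B_z(s)d_z(s)$ and $Z(z)=\sum_sG_z(s)$. If some unit is undecided, then $Z(z)>0$, and Sampford's design with inclusion probabilities $z$ is $p_z=G_z/Z(z)$.

A duel between two undecided units $k$ and $l$ is a step of the pivotal method. If $z_k+z_l\le1$, the pair $(z_k,z_l)$ becomes $(z_k+z_l,0)$ or $(0,z_k+z_l)$. Otherwise it becomes $(1,z_k+z_l-1)$ or $(z_k+z_l-1,1)$. In both cases, the probabilities are those which preserve the mean. Let $z^{kl}$ be the random result. Its two values differ by a permutation of the components, so $Z_{kl}=Z(z^{kl})$ is not random. Let $w_{kl}=\max\{z_kz_l,(1-z_k)(1-z_l)\}$.

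With $e=s-z$, we claim that
\begin{equation} \label{duel}
w_{kl}\,E\{G_{z^{kl}}(s)\}=B_z(s)\big\{(w_{kl}-e_ke_l)\,d_z(s)-|e_ke_l|\,1(s_k\ne s_l)\big\}.
\end{equation}
Both sides are unchanged when $(s,z)$ is replaced with $(1-s,1-z)$. We may thus assume that $z_k+z_l\le1$, so that $w_{kl}=(1-z_k)(1-z_l)$. Let $B'$ be the product of the factors of $B_z(s)$ other than those of $k$ and $l$. Then both sides of (\ref{duel}) are equal to
\[
\begin{cases}
0&\textrm{if } s_k=s_l=1,\\
w_{kl}B'\,(1-z_k-z_l)\,d_z(s)&\textrm{if } s_k=s_l=0,\\
w_{kl}B'\,z_k\{d_z(s)-z_l\}&\textrm{if } s_k=1,\ s_l=0,
\end{cases}
\]
and the last case is symmetric.

Fix $k$, and sum (\ref{duel}) over the other undecided units $l$. When $B_z(s)>0$, we have $\sum_le_l=-e_k$ and $\sum_l|e_l|1(s_l\ne s_k)=d_z(s)$. Also, $|e_k|-e_k^2=z_k(1-z_k)$. Therefore
\[
\sum_lw_{kl}\,E\{G_{z^{kl}}(s)\}=\Big\{\sum_lw_{kl}-z_k(1-z_k)\Big\}G_z(s),
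\]
and this also holds when $B_z(s)=0$. The factor in braces does not depend on $s$. If at least three units are undecided, all the $Z_{kl}$ are positive, and normalizing gives
\[
p_z=\frac{\sum_lw_{kl}Z_{kl}\,E(p_{z^{kl}})}{\sum_lw_{kl}Z_{kl}} .
\]
If two units are undecided, their duel produces the only design of size $n$ with inclusion probabilities $z$, which is $p_z$. Induction on the number of undecided units concludes the proof.

\begin{prop} \label{samp}
Let $\pi\in[0,1]^N$ have integer sum, and start from $z=\pi$. At each step, choose an undecided unit $k$ by any rule, draw another undecided unit $l$ with probability proportional to $w_{kl}Z_{kl}$, and perform their duel. When only two undecided units remain, let them meet. The resulting sample follows Sampford's design exactly, with $\mathcal{C}\le2$ and $T\le N-1$.
\end{prop}

The quantities $Z_{kl}$ are computable in polynomial time, since $Z(z)$ is the sum over $k$ of $z_k(1-z_k)$ times the probability that Poisson sampling selects $n-1$ of the other units. Here every step decides at least one unit, which is not guaranteed in Proposition \ref{main}. We do not know whether rejective sampling can also be obtained from complete duels only.

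\begin{thebibliography}{}

\bibitem[Alimohammadi et~al., 2021]{aasv21}
Alimohammadi, Y., Anari, N., Shiragur, K., and Vuong, T.-D. (2021). Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. arXiv:2102.02708.

\bibitem[Brown, 1986]{bro86}
Brown, L. (1986). {\em Fundamentals of Statistical Exponential Families}. Institute of Mathematical Statistics.

\bibitem[Chauvet, 2014]{cha14}
Chauvet, G. (2014). A note on the consistency of the Narain-Horvitz-Thompson estimator. arXiv preprint.

\bibitem[Chauvet and Gerber, 2020]{cg20}
Chauvet, G. and Gerber, M. (2020). Exponential inequalities for sampling designs. arXiv:2006.16600.

\bibitem[Chauvet and Till\'e, 2006]{ct06}
Chauvet, G. and Till\'e, Y. (2006). A fast algorithm for balanced sampling. {\em Computational Statistics}, 21:53--62.

\bibitem[Chekuri et~al., 2010]{cvz10}
Chekuri, C., Vondr\'ak, J., and Zenklusen, R. (2010). Dependent randomized rounding via exchange properties of combinatorial structures. In {\em Proceedings of FOCS 2010}.

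\bibitem[Chen et~al., 2026]{ccz26}
Chen, X., Chen, Z., and Zhang, X. (2026). Degree-free spectral independence for log-concave Holant measures. arXiv:2609.18835.

\bibitem[de~Azevedo and G\"olz, 2026]{ag26}
de~Azevedo, G. and G\"olz, P. (2026). Maximally random sortition. arXiv:2604.02712.

\bibitem[Deville and Till\'e, 1998]{dt98}
Deville, J.-C. and Till\'e, Y. (1998). Unequal probability sampling without replacement through a splitting method. {\em Biometrika}, 85:89--101.

\bibitem[Deville and Till\'e, 2004]{dt04}
Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. {\em Biometrika}, 91:893--912.

\bibitem[Deville and Till\'e, 2005]{dt05}
Deville, J.-C. and Till\'e, Y. (2005). Variance approximation under balanced sampling. {\em Journal of Statistical Planning and Inference}, 128:569--591.

\bibitem[Eisenbrand et~al., 2018]{ehk18}
Eisenbrand, F., Hunkenschr\"oder, C., and Klein, K.-M. (2018). Faster algorithms for integer programs with block structure. In {\em Proceedings of ICALP 2018}.

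\bibitem[Finner, 1992]{fin92}
Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. {\em Annals of Probability}, 20:1893--1901.

\bibitem[Fu et~al., 2026]{fqw26}
Fu, W., Qin, Q., and Wang, G. (2026). Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636.

\bibitem[Gandhi et~al., 2006]{gkps06}
Gandhi, R., Khuller, S., Parthasarathy, S., and Srinivasan, A. (2006). Dependent rounding and its applications to approximation algorithms. {\em Journal of the ACM}, 53:324--360.

\bibitem[H\'ajek, 1964]{haj64}
H\'ajek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. {\em Annals of Mathematical Statistics}, 35:1491--1523.

\bibitem[Harvey and Olver, 2014]{ho14}
Harvey, N. and Olver, N. (2014). Pipage rounding, pessimistic estimators and matrix concentration. In {\em Proceedings of SODA 2014}.

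\bibitem[Kaibel, 2004]{kai04}
Kaibel, V. (2004). On the expansion of graphs of 0/1-polytopes. In {\em The Sharpest Cut}. SIAM.

\bibitem[Naddef and Pulleyblank, 1981]{np81}
Naddef, D. and Pulleyblank, W. (1981). Hamiltonicity and combinatorial polyhedra. {\em Journal of Combinatorial Theory, Series B}, 31:297--312.

\bibitem[Onn, 2010]{onn10}
Onn, S. (2010). {\em Nonlinear Discrete Optimization}. European Mathematical Society.

\bibitem[Pedregal, 1993]{ped93}
Pedregal, P. (1993). Laminates and microstructure. {\em European Journal of Applied Mathematics}, 4:121--149.

\bibitem[Rockafellar, 1970]{roc70}
Rockafellar, R. (1970). {\em Convex Analysis}. Princeton University Press.

\bibitem[Sampford, 1967]{sam67}
Sampford, M. (1967). On sampling without replacement with unequal probabilities of selection. {\em Biometrika}, 54:499--513.

\bibitem[Stein, 1986]{ste86}
Stein, C. (1986). {\em Approximate Computation of Expectations}. Institute of Mathematical Statistics.

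\bibitem[Till\'e and Wilhelm, 2017]{tw17}
Till\'e, Y. and Wilhelm, M. (2017). Probability sampling designs: principles for choice of design and balancing. {\em Statistical Science}, 32:176--189.

\end{thebibliography}

\end{document}
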